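# Partial Information as a Source of Price Taking and Congestion among No-Regret Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell, Sethares and Bucklew proposed that the information available to agents determines whether a congested system coordinates, and that congestion may disappear when agents learn only from their own experience. This paper examines the proposal for all learning rules that have a worst-case regret guarantee and randomize independently. Suppose that $M$ agents interact through an outcome in a finite set $Y$ and observe only their own bounded payoffs. We show that over horizons short compared with $M/\log|Y|$ they behave, on average, as price takers. The outcome may be any function of their actions, and no noise is assumed.

In the *El Farol* problem, with payoffs $\pm1$ and capacity proportional to $M$, price taking destroys the entire surplus. We also find the long-run cost. Let $T\ge M^2$, and require regret $O(\sqrt{T\log T})$ with probability $1-1/T$ in every adaptive environment. The least possible loss over $T$ nights is then the surplus of $\Theta(M\log^2T)$ nights when only those who attend see the attendance, and of $O(1)$ nights when everyone sees it. In a large network whose links are sold by uniform-price auctions, price taking instead gives nearly optimal welfare for arbitrary bounded valuations, while fully informed no-regret learners can remain inefficient forever.

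## 1 Introduction

The theory of learning in games often treats feedback as a matter of speed. An agent that sees only its own payoff learns more slowly than one that can also evaluate the actions it did not take. The slowdown depends on the number of actions and not on the number of agents, and in both cases no-regret play approaches the same set of coarse correlated equilibria.

Bell, Sethares and Bucklew [7] argued that feedback matters far more in a large congested system. Their model is Arthur's *El Farol* problem [3], in which $M$ agents decide each night whether to visit a bar that is enjoyable only if at most $C$ of them come. They compared two versions of a habit formation rule. With *partial information*, an agent sees the attendance only when it attends, and their simulations settle near an efficient equilibrium. With *full information*, everyone sees the attendance every night, and the fluctuations persist. They suggested that the information structure is decisive, and that the problem may go away when agents rely on their separate experiences.

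A comparison of two rules cannot distinguish the effect of the information from the effect of the rule. What does partial information imply for *every* rule that a self-interested agent could safely adopt?

### 1.1 Overview

We give three answers. Throughout, agents randomize independently, and each uses a rule with a worst-case regret guarantee.

**Agents who learn from experience are price takers.** Suppose that payoffs are bounded and depend on an agent's own action and on a common outcome in a finite set $Y$, such as a congestion level or a price. If agents observe only their own payoffs, then for $T\ll M/\log|Y|$ rounds the average agent does nearly as well as its best action *with the outcomes held fixed* (Theorem 4.1). This differs from ordinary regret, which takes account of the agent's effect on the outcome, and it can exclude even strict Nash equilibria. If the regret guarantee holds on every window of $T$ rounds, so does the conclusion, however long play continues.

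**Without prices, partial information is costly.** Consider *El Farol* with payoffs $\pm1$ and $M/4\le C\le3M/4$. Price taking forces attendance to stay near capacity, the bar to be crowded on about half of the nights, and the surplus to vanish (Theorem 4.3). Over longer horizons agents can coordinate, and we determine the cost up to constant factors. For $T\ge M^2$ and the standard high-probability regret guarantee, the least expected number of wasted nights is

$$\Theta(M\log^2T)\ \text{ with partial information},\qquad O(1)\ \text{ with full information}$$

(Theorem 5.1). The lower bound applies even if the agents know the game and have been assigned seats in advance. The upper bounds are attained by identical agents who know $M$, $C$ and $T$.

**With prices, partial information protects efficiency.** Suppose that each link of a network is sold by a uniform-price auction with finitely many bid levels. In the price-taking regime, every population of no-regret learners obtains nearly optimal welfare, for arbitrary bounded valuations over bounded bundles (Theorem 4.4). Fully informed no-regret learners can lose a quarter of the welfare forever, however large the market.

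### 1.2 What should an agent demand of a learning rule?

A network user does not know who else is present or how they behave. A modest requirement is that its rule should never do much worse than the best fixed action. In *El Farol* this means doing nearly as well as always going and as never going. The partial information rules of [7] fail this test over long horizons, because an agent whose probability of attending reaches zero never returns.

The requirement has a social cost. At an efficient equilibrium the bar is pleasant every night, and an agent at home is right to stay there only because its own arrival would spoil the evening. With full information it can confirm this from the head count. With partial information it can confirm it only by going.

### 1.3 Other Approaches

Duffy and Hopkins [16] and Whitehead [26] show that reinforcement learners eventually sort into those who enter and those who stay out. Time scales for sorting have been studied through kinetic equations [8], [23]. Dhar, Sasidevan and Chakrabarti [15] give a rule that coordinates rapidly in the minority game when attendance is announced, and our full information rule is in the same spirit. Bandit algorithms for approximate equilibria of congestion games appear in [13], [14]. These works analyze particular rules. The barriers to efficient no-regret learning in [2] are computational, whereas ours hold with unlimited computation.

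The principle that few agents can be pivotal in a noisy system is due to Fudenberg, Levine and Pesendorfer [19] and Al-Najjar and Smorodinsky [1], among others. Pai, Roth and Ullman [22] and Sugaya and Wolitzky [24] develop it for repeated games, the latter by an entropy bound. Swinkels [25] and Feldman et al. [17] prove that large uniform-price auctions are efficient under suitable randomness in participation or supply, and that size alone does not suffice. These results build noise into the model. We assume no noise and no particular form of exploration, and use the regret guarantee in their place.

Several of our tools are borrowed. The information inequality in Theorem 4.1 is the one used for generalization bounds in [10]. Following a schedule until a test fails, and then reverting to a robust rule, is a device used in [12], [21]. Auer and Chiang [5] show that high-probability guarantees force a single learner to explore more, and Section 5.1 builds on that idea. Feedback that arrives for only one of two actions is known as apple tasting [20].

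## 2 Games with a Common Outcome

There are $M$ agents, and agent $i$ has a finite action set $A_i$. An action profile $a$ produces an outcome $y=f(a)$ in a finite set $Y$, and agent $i$ receives $u_i(a_i,y)$. The map $f$ is arbitrary. The payoffs are defined on all of $A_i\times Y$ and satisfy

$$|u_i(b,y)-u_i(b',y)|\le h\qquad\text{for all }i,\ b,\ b',\ y.$$

When the game is played $T$ times, the *price-taking regret* of agent $i$ is

$$\rho_i=\max_{b\in A_i}\sum_{t=1}^T\big[u_i(b,y(t))-u_i(a_i(t),y(t))\big]. \tag{1}$$

Ordinary regret would evaluate $b$ at the outcome $f(b,a_{-i}(t))$. In (1) the outcome stays at $y(t)$.

For *El Farol* we assume throughout that $M\ge8$ and $M/4\le C\le3M/4$. Let $x_i(t)\in\{0,1\}$ indicate attendance, and put $N=\sum_ix_i$ and $N^{-i}=N-x_i$. Let $\sigma(N)=1$ if $N\le C$ and $\sigma(N)=-1$ otherwise. Agent $i$ receives $x_i\sigma(N)$, so $h=1$. The payoff it would receive by attending is

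$$r_i=\sigma(N^{-i}+1)=\sigma(N)-2\cdot\mathbf 1\{x_i=0,\ N=C\}. \tag{2}$$

The total payoff in one night is at most $C$. We measure the loss in units of this amount by the *waste*

$$W=\sum_{t=1}^T\Big(1-\frac{N(t)\,\sigma(N(t))}{C}\Big).$$

Each term lies in $[0,5]$, and a crowded night contributes more than 2. If nobody ever attends then $W=T$.

Logarithms are natural unless marked otherwise. The letters $c$ and $K$ denote positive absolute constants that may change from line to line.

## 3 Learning Rules with Regret Guarantees

A *rule* selects an action as a function of a private random seed and of the feedback received so far. Different agents have independent seeds $\omega_i$. Their rules may differ and may depend on the game and on $T$. A *bandit rule* receives only its own payoff as feedback.

Guarantees are stated for a single agent facing an *environment*. In round $t$ the environment chooses a payoff $g_t(b)$ for each action $b$, without seeing the agent's seed or current action. An *adaptive* environment may use the agent's past actions and its own randomness. A *fixed* environment is a sequence chosen in advance. Put

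$$\operatorname{Reg}(t)=\max_b\sum_{\tau\le t}\big[g_\tau(b)-g_\tau(a(\tau))\big].$$

For $R\ge0$ and $0<\delta<1$, a rule

- *has expected regret at most $R$* if $E\operatorname{Reg}(T)\le R$ in every fixed environment;
- is *$(R,\delta)$-safe* if $P(\max_{t\le T}\operatorname{Reg}(t)>R)\le\delta$ in every adaptive environment.

In *El Farol*, the environment chooses the number $n(t)\in\{0,\dots,M-1\}$ of other customers. Attending pays $r(t)=\sigma(n(t)+1)$ and staying home pays zero. We distinguish three kinds of feedback, which correspond to algorithms (7), (5) and (6) of [7].

- A *signed rule* learns $r(t)$ when it attends. This is a bandit rule.
- A *counting rule* learns the head count when it attends.
- A *full information rule* learns the head count every night, and so can compute its regret exactly.

Signed and counting rules learn nothing when they stay home. These are the *partial information* rules.

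We use three published facts.

**(F1)** With $m$ actions and payoffs in $[0,1]$, the bandit rule Exp3.P [4] has regret at most $5.15\sqrt{Tm\log(m/\delta)}$ at time $T$, with probability at least $1-\delta$, in every adaptive environment [11, Theorem 3.2]. The same bound holds for the maximum over $t\le T$: apply it to the environment that makes all payoffs equal after the first violation. Thus *El Farol* has a signed rule that is $(K\sqrt{T\log(2/\delta)},\delta)$-safe.

**(F2)** Let $S_t$ be a martingale starting at zero, with increments bounded in absolute value by $b$ and conditional variances summing to at most $v$. Then $P(\max_t|S_t|>\sqrt{2vz}+bz)\le2e^{-z}$ for $z>0$ [18].

**(F3)** A sum of independent Bernoulli variables with variance $v>0$ takes no value with probability greater than $1/(2\sqrt v)$ [6].

**Lemma 3.1.** *Conditional on any history of actions of positive probability, the seeds are independent.*

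*Proof.* The history determines the feedback given to each agent. It occurs exactly when every $\omega_i$ belongs to the set of seeds that produce agent $i$'s recorded actions from that feedback. This is a product event. ∎

## 4 Generic Behavior of Bandit Learners

### 4.1 Price Taking

Let

$$\varepsilon=\frac1{MT}\sum_{i=1}^ME\rho_i$$

be the expected price-taking regret per agent and per round.

**Theorem 4.1.** *Let the agents in a game with a common outcome use bandit rules.*

*(a) If every rule has expected regret at most $R$, then*

$$\varepsilon\le\frac RT+h\sqrt{\frac{T\log|Y|}{2M}}. \tag{3}$$

*(b) If every rule is $(R,\delta)$-safe, then*

$$\varepsilon\le\frac RT+\frac{h}{\log(1/\delta)}\Big(\log2+\frac{T\log|Y|}{M}\Big). \tag{4}$$

*Proof.* For a sequence $\mathbf y\in Y^T$, consider the fixed environment $g_t(b)=u_i(b,y(t))$. Let $F_i(\omega_i,\mathbf y)$ be the regret at time $T$ of agent $i$'s rule in that environment, when its seed is $\omega_i$.

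Let $\mathbf Y$ be the outcome sequence in the actual game, and replay agent $i$ with its actual seed against the environment given by $\mathbf Y$. If its first $t-1$ actions agree with those in the game, then so do its first $t-1$ payoffs, and hence so does its next action. By induction the replay reproduces all its actions. Therefore

$$\rho_i=F_i(\omega_i,\mathbf Y). \tag{5}$$

The guarantees control $F_i(\omega_i,\mathbf y)$ for each fixed $\mathbf y$. It remains to allow for the dependence of $\mathbf Y$ on $\omega_i$.

(a) Let $P_i$ be the law of $\omega_i$ and $P_i^{\mathbf y}$ its law given $\mathbf Y=\mathbf y$. The function $F_i(\cdot,\mathbf y)$ takes values in an interval of length $hT$ and has mean at most $R$ under $P_i$. Hence

$$E[\rho_i\mid\mathbf Y=\mathbf y]\le R+hT\,d_{TV}(P_i^{\mathbf y},P_i).$$

Average over $\mathbf y$ and apply the inequalities of Pinsker and Jensen. This gives

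$$E\rho_i\le R+hT\sqrt{I(\omega_i;\mathbf Y)/2},$$

where $I$ is mutual information. Since the seeds are independent,

$$\sum_iI(\omega_i;\mathbf Y)\le I(\omega_1,\dots,\omega_M;\mathbf Y)\le T\log|Y|.$$

Concavity of the square root gives (3).

(b) Let $J(\mathbf y)$ count the agents with $F_i(\omega_i,\mathbf y)>R$. For fixed $\mathbf y$ this is a sum of independent indicators with means at most $\delta$, so $E\,\delta^{-J(\mathbf y)}\le2^M$. Summing over $\mathbf y$ gives $E\,\delta^{-J(\mathbf Y)}\le|Y|^T2^M$. By Jensen's inequality,

$$\log(1/\delta)\,EJ(\mathbf Y)\le M\log2+T\log|Y|.$$

Finally, (5) gives $\sum_i\rho_i\le MR+hT\,J(\mathbf Y)$. ∎

The limit on the horizon comes from the agents' ability to accumulate evidence indefinitely. Rules designed for a changing environment give up that ability.

**Corollary 4.2.** *Suppose that each bandit rule, conditional on any past of its own, has expected regret at most $R$ over the next $T$ rounds against every fixed continuation. Then (3) holds on every window of $T$ consecutive rounds of an infinite run.*

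*Proof.* Condition on the history before the window, and apply Lemma 3.1 and Theorem 4.1(a). ∎

For example, let each agent restart with a fresh seed every $T_0$ rounds, on its own calendar, using a rule with expected regret $O(\sqrt{T_0})$. This also describes a population in which each departing user is replaced by a newcomer with the same payoffs. A window of length $T=\lceil T_0^{3/2}\rceil$ consists of complete blocks and at most two fragments, so $R/T=O(T_0^{-1/2})$. When $T_0$ is large and $M\gg T_0^{3/2}\log|Y|$, the agents are approximate price takers permanently.

### 4.2 A Resource without Prices

For signed rules, Theorem 4.1 applies to *El Farol* with $y=\sigma(N)$ and $|Y|=2$. Its proof also applies to counting rules, with $y=N$ and $|Y|=M+1$. In that case, replay the agent against $n(t)=\max\{y(t)-1,0\}$. Whenever it attended in the game, it sees the same head count in the replay, so (5) still holds.

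The replay fails with full information. To reproduce a head count of $C$, the environment would have to choose $n=C-1$ if the agent attends and $n=C$ if it does not.

**Theorem 4.3.** *In El Farol, let $B$ be the number of crowded nights. Then*

$$\frac{EW}{T}\ge1-4\varepsilon,\qquad E\Big|\frac BT-\frac12\Big|\le2\varepsilon,\qquad \frac1T\sum_{t=1}^T\frac{E|N(t)-C|}{M}\le\varepsilon .$$

*For signed rules, $\varepsilon\to0$ along any sequence of games in which $T\to\infty$ and either*

1. *the rules have expected regret at most $R=o(T)$, and $T=o(M)$; or*
2. *the rules are $(R,1/T)$-safe with $R=o(T)$, and $T=o(M\log M)$.*

*Proof.* Put $U=\sum_t\sigma(N(t))=T-2B$. Since $(N-C)\sigma(N)=-|N-C|$, the total payoff is

$$C(T-W)=CU-\sum_t|N(t)-C|. \tag{6}$$

With the outcomes held fixed, the better constant action earns $U^+=\max\{U,0\}$. Subtracting (6) from $MU^+$ gives

$$\sum_i\rho_i=(M-C)U^++CU^-+\sum_t|N(t)-C|\ \ge\ \frac M4|U|+\sum_t|N(t)-C|,$$

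where $U^-=\max\{-U,0\}$. The three inequalities follow, using $T-W\le U$ from (6). The limits follow from (3) and (4). ∎

Arthur observed attendance hovering near capacity for one family of predictors. In the regime of Theorem 4.3, every population of signed no-regret learners behaves this way. Nevertheless, they obtain a vanishing fraction of the available surplus.

### 4.3 A Network with Prices

Consider a network with $d$ links, where link $e$ has $C_e$ units of bandwidth. User $i$ can use up to $k$ units of each link and has an arbitrary valuation $v_i:\{0,\dots,k\}^d\to[0,1]$. For instance, it may value only complete paths. Let $\mathrm{OPT}$ be the largest total value of a feasible allocation.

Fix a finite set $\Lambda\subset[0,1]$ of bid levels with $1\in\Lambda$. In each round a user submits up to $k$ bids on each link. Each bid is labeled by its user and a number in $\{1,\dots,k\}$, and bids are ranked by amount and then by label. The top $C_e$ bids on link $e$ win one unit each. The price $\pi_e$ per unit is the highest losing bid, or zero if no bid loses. Apart from the finite bid set and the tie rule, this is the simultaneous uniform-price auction of [17].

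**Theorem 4.4.** *Let $V(t)$ be the total value of the allocation in round $t$. If all users follow bandit rules with expected regret at most $R$, then*

$$\frac1M\Big(\mathrm{OPT}-\frac1T\sum_{t=1}^TEV(t)\Big)\le\frac RT+(1+kd)\sqrt{\frac{Td\log(1+kM|\Lambda|)}{2M}}.$$

*Under the hypothesis of Corollary 4.2, the bound holds on every window of $T$ rounds.*

*Proof.* Let the outcome $y$ record, for each link, the amount and label of the highest losing bid, or that there is none. Then $|Y|\le(1+kM|\Lambda|)^d$. Define $u_i(b,y)$ by awarding user $i$ those bids in $b$ that rank strictly above the recorded ones, at the recorded prices. On a link with no recorded bid, all its bids win at price zero. This agrees with the auction when $y$ is the actual outcome and $b$ the actual action. We may take $h=1+kd$.

We use a deviation of the kind introduced in [17]. Let $(z_i^*)$ be an optimal allocation, and let $b_i^*$ bid 1 for each unit of $z_i^*$ and for nothing else. For every $y$,

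$$u_i(b_i^*,y)\ge v_i(z_i^*)-\pi\cdot z_i^*.$$

If all these bids win, this is an equality. If one loses, the corresponding price is 1 and is not paid, so the payoff is at least $1-\pi\cdot z_i^*$.

Consequently $\sum_iu_i(b_i^*,y)\ge\mathrm{OPT}-\sum_e\pi_eC_e$. A link with a positive price is sold out, so the actual payoffs in a round sum to $V-\sum_e\pi_eC_e$. Subtracting and summing over rounds gives

$$\sum_t\big(\mathrm{OPT}-V(t)\big)\le\sum_i\rho_i .$$

Apply Theorem 4.1(a) or Corollary 4.2. ∎

The restriction to bandit feedback is needed, as a variant of Swinkels' demand reduction example [25] shows. Take $M$ even, one link of capacity $M$, $k=2$ and $\Lambda=\{\frac14,\frac12,1\}$. Half of the users value each of two units at $\frac12$. The others value one unit at $\frac14$ and a second at zero. Let everyone bid its true value for a single unit, so that the price is zero. Winning two units would raise the price to at least $\frac14$, so no deviation is profitable. The welfare is $3M/8$, whereas $\mathrm{OPT}=M/2$.

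A user who is shown all bids can repeat this action until its regret becomes positive and then switch to a standard rule. This adds at most $h$ to that rule's regret bound. A population of such users stays at three quarters of the optimum forever.

## 5 Analysis of the Cost of Coordination

We return to *El Farol* and consider horizons long enough for the agents to escape price taking.

**Theorem 5.1.** *There are absolute constants $c,K>0$ such that the following holds whenever $T\ge\max\{M^2,K\}$ and $K\sqrt{T\log T}\le R\le T^{2/3}$.*

*(a) Every population of $(R,1/T)$-safe partial information rules has $EW\ge cM\log^2T$.*

*(b) There is an $(R,1/T)$-safe signed rule which, when used by all agents, gives $EW\le KM\log^2T$.*

*(c) There is an $(R,1/T)$-safe full information rule which, when used by all agents, gives $EW\le128$.*

This follows from Theorems 5.2, 5.4 and 5.6 below with $\delta=1/T$. For (a), note that $R+M\log T\le T^{3/4}$ when $T$ is large.

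### 5.1 The Lower Bound

**Theorem 5.2.** *Let $R\ge1$, $T\ge202R$ and $\delta\le1/1600$, and put $\ell=\log(1/\delta)$. If all agents use $(R,\delta)$-safe partial information rules, the number $B$ of crowded nights satisfies*

$$EB\ge cM\ell\,\log\Big(1+\frac{T}{R+M\ell}\Big).$$

The proof confronts an agent with an environment that imitates the other customers but secretly leaves it a seat. A safe agent must discover the seat. In the real game, each attempt to discover it crowds the bar. The main point is to choose the nights so that one crowded night serves as a test for only a bounded number of agents.

*Proof.* Fix an integer $w\ge R$ with $101w\le T$. Let $I=\{w+1,\dots,101w\}$, and let $B_I$ count the crowded nights in $I$. We first show that

$$EB_I\ge\min\{w,\ cM\ell\}. \tag{7}$$

We may assume $EB_I\le w$.

*Step 1: an exactly full bar rarely involves many surprises.* By Lemma 3.1, given the past actions, the $x_i(t)$ are independent Bernoulli variables. Call their means $p_i(t)$. Say that agent $i$ is *surprising* on night $t$ if $x_i(t)\ne\mathbf 1\{p_i(t)>1/2\}$, and let $S(t)$ count the surprising agents.

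If $S(t)$ has conditional mean $\lambda$, then $N(t)$ has conditional variance at least $\lambda/2$. Put $s=10^6$. Markov's inequality and (F3) give

$$P\big(N(t)=C,\ S(t)>s\mid\text{past}\big)\le\min\{\lambda/s,\ (2\lambda)^{-1/2}\}\le\tfrac1{100}. \tag{8}$$

*Step 2: critical nights.* Put $M_0=60s$. If $M\ge M_0$, call a night $t\in I$ *critical for $i$* when

- $N^{-i}(t)=C$,
- $p_i(t)\le1/2$, and
- at most $s$ of the other agents are surprising.

If $M<M_0$, require only the first condition. In either case the definition does not involve $x_i(t)$.

Let $Z_i$ count the nights that are critical for $i$ and on which $i$ attends. Such nights are crowded. When $M\ge M_0$, agent $i$ is then one of at most $s+1$ surprising agents. In both cases,

$$\sum_iZ_i\le M_0B_I. \tag{9}$$

*Step 3: an environment that leaves a seat.* Let $\xi(t)$ be independent signs, independent of the seeds, with $P(\xi(t)=1)=3/4$. In the true game, let $\tilde r_i(t)=\xi(t)$ on nights critical for $i$, and $\tilde r_i(t)=r_i(t)$ on all other nights. Define

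$$Q_i=\sum_{t\le101w}(1-x_i(t))\,\tilde r_i(t).$$

Now place agent $i$ in the following adaptive environment. It simulates the other agents, giving them the feedback they would receive in the game. It chooses $n(t)=N^{-i}(t)$, except that on a critical night with $\xi(t)=1$ it chooses $n(t)=C-1$. If the agent ever attends on one of these altered nights, the environment continues arbitrarily. The environment can recognize critical nights because the $p_j(t)$ are functions of past actions.

Use the same seeds in this experiment and in the true game. Suppose that $\xi(t)=-1$ on each of the $Z_i$ critical nights on which $i$ attends in the true game. Since an absent agent learns nothing, induction on $t$ shows that the two runs have the same actions. The agent's regret in the experiment at time $101w$ is then at least $Q_i$.

Given the seeds, the supposition has probability $4^{-Z_i}$. It is conditionally independent of $Q_i$, which involves only the signs on nights when $i$ is absent. Safety therefore implies

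$$E\big[4^{-Z_i}\mathbf 1\{Q_i>R\}\big]\le\delta .$$

Split according to whether $Z_i\le\ell/(2\log4)$, and use Markov's inequality on the complement. This gives

$$P(Q_i>R)\le\sqrt\delta+\frac{3\,EZ_i}{\ell}. \tag{10}$$

*Step 4: the unnoticed seats produce large regret.* Call a night *calm* if $N<C$, or if $N=C$ and $S\le s$. Consider the contribution of a night in $I$ to $\sum_iQ_i$, averaged over $\xi$.

If $N<C$, every absent agent contributes 1. If $N=C$ and $S\le s$, the night is critical for all but at most $s$ of the absent agents. Those for whom it is critical contribute $1/2$, and the exceptions contribute $-1$. There are no exceptions when $M<M_0$, and otherwise the total is at least $M/8-3s/2\ge M/10$. Thus a calm night in $I$ contributes at least $M/10$. Any other night contributes at least $-M$.

By (8) and the assumption $EB_I\le w$, the expected number of nights in $I$ that are not calm is at most $2w$. Including the first $w$ nights, we obtain

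$$\frac1M\sum_iEQ_i\ge-w+\frac{98w}{10}-2w=6.8\,w.$$

Since $Q_i\le w+101w\,\mathbf 1\{Q_i>R\}$, the average over $i$ of $P(Q_i>R)$ exceeds $1/20$. Average (10) over $i$, and use (9) and $\sqrt\delta\le1/40$. The result is

$$\frac1{40}\le\frac{3M_0\,EB_I}{M\ell},$$

which proves (7).

*Step 5: summing over scales.* The choices $w_j=\lfloor T/101^j\rfloor$, $j\ge1$, give disjoint windows. Put $\Theta=T/(R+M\ell)$.

If $\Theta\ge202$, then at least $c\log(1+\Theta)$ indices satisfy $w_j\ge R+M\ell$, and each contributes $cM\ell$ by (7). If $\Theta<202$, use only $w_1\ge T/202\ge R$. It contributes $c\min\{T,M\ell\}$, and $M\ell\log(1+\Theta)\le\min\{T,\ M\ell\log203\}$. ∎

### 5.2 Filling the Seats

Both upper bounds begin by dividing identical agents into *regulars* and *casuals*, to borrow the terms of [7]. Everyone starts as a casual. While the seats are being filled, regulars always attend, and a casual who attends on an uncrowded night becomes a regular. The number of regulars never exceeds $C$. Write it as $C-D$, so that $D$ is the number of free seats.

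**Lemma 5.3.** *Suppose that $D\ge1$ and that the casuals attend independently with a common probability, so that the number $X$ who attend has mean $\theta D$. The expected number of seats filled that night is at least $\theta(1-\theta)D$.*

*Proof.* Let $X'$ be the same count with one casual omitted. Then $E[X\mathbf 1\{X\le D\}]=\theta D\,P(X'\le D-1)$, and $P(X'\ge D)\le\theta$ by Markov's inequality. ∎

### 5.3 Rules that Attain the Bounds

From here on, $T\ge2$, $\delta\le1/2$ and $L=\lceil\log(T/\delta)\rceil$. The rules may depend on $M$, $C$, $T$, $R$ and $\delta$.

#### 5.3.1 A Rule with Partial Information

**Theorem 5.4.** *If $R\ge K\sqrt{TL}$, there is an $(R,\delta)$-safe signed rule which, when used by all agents, gives $EW\le KML\log T$.*

A casual may safely test the bar rarely only after it has gathered evidence that attending is unprofitable. That evidence is weak while many other casuals are testing. We resolve this by lowering the rate of testing in phases, with each phase providing the evidence needed for the next.

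For $j\ge6$ put

$$p_j=2^{-j},\qquad m_j=\max\{M,2^j\},\qquad\Delta_j=\sqrt{2^j/m_j},\qquad\phi_j=m_j\Delta_j=\sqrt{2^jm_j}.$$

Thus $\Delta_j=\min\{1,(Mp_j)^{-1/2}\}$ and $\phi_{j+1}\le2\phi_j$.

**Lemma 5.5.** *For each $j\ge6$ there is $q_j\in[0,21p_j]$, equal to zero when $2^j\ge2M$, with the following property. Let $C$ regulars attend with probability $1-q_j$ and $M-C$ casuals with probability $p_j$, all independently. Then*

1. *$E[(1-x_i)r_i]\le-c\Delta_j$ for a casual, and $E[(1-x_i)r_i]\le0$ for a regular;*
2. *$E[x_ir_i]\ge-Kp_j\Delta_j$ for every agent.*

*Proof.* Write $p=p_j$ and $q=q_j$. We have $N=C+X-Z$, where $X$ counts the casuals who attend and $Z$ the regulars who stay home. Note that $x_i$ and $r_i$ are independent.

If $P(X=0)\ge1/2$, take $q=0$. This includes the case $2^j\ge2M$. Every casual then has $r_i=-1$ and every regular has $x_i=1$, so statement 1 holds.

Otherwise $\lambda=EX>1/2$. The probability $P(N\le C)$ is less than $1/2$ at $q=0$. At $q=1$ it exceeds $1/2$, because $EX\le M/64$ and $C\ge M/4$. Choose $q\in(0,1)$ with $P(N\le C)=1/2$.

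Put $\nu=EZ$. If $\nu\ge7\lambda$, Chebyshev's inequality would give

$$P(X>Z)\le\frac{\lambda+\nu}{(\nu-\lambda)^2}\le\frac{2}{9\lambda}<\frac12,$$

a contradiction. Hence $\nu<7\lambda$, which implies $q\le21p$ and $\operatorname{Var}N\le6Mp$.

The mass function $g$ of $N$ is log-concave, being a convolution of Bernoulli laws. So $g(a)/P(N\le a)$ is nonincreasing in $a$, and $g(a)/P(N\ge a)$ is nondecreasing. Use the first property for $a\ge C$ and the second for $a\le C$ to obtain

$$g(a)\le2g(C)\qquad\text{for all }a.$$

At least three quarters of the mass lies within two standard deviations of the mean. Since $Mp>1/2$, it follows that $g(C)\ge c(Mp)^{-1/2}\ge c\Delta_j$. For a casual,

$$P(N=C,\ x_i=1)=\frac{p}{1-p}\,P(N=C-1,\ x_i=0)\le\frac{2}{63}\,g(C).$$

Now $E\sigma(N)=0$, so (2) gives $Er_i=-2P(N=C,\ x_i=0)$. This is nonpositive for every agent and at most $-g(C)$ for a casual. Statement 1 follows.

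For statement 2, observe that $E\sigma(N)\ge0$ in both cases. By (2),

$$E[x_ir_i]\ge-2\operatorname{Var}(x_i)\,P(N^{-i}=C).$$

Here $\operatorname{Var}(x_i)\le21p$. Also $\operatorname{Var}N^{-i}\ge(M-C-1)p(1-p)\ge Mp/10$, so (F3) gives $P(N^{-i}=C)\le K\Delta_j$. ∎

*Proof of Theorem 5.4.* If $T\le ML$, use (F1) and $W\le5T$. Assume therefore that $T>ML$, so that

$$L\sqrt M\le\sqrt{TL}. \tag{11}$$

We will choose an absolute integer constant $A$, and then take the constant in $R\ge K\sqrt{TL}$ sufficiently large in terms of $A$. The schedule below is cut off at night $T$.

*The rule.* The opening stage fills the seats as in Section 5.2. It consists of $10L$ cycles of $\lceil\log_2(4M)\rceil$ nights. On the $l$th night of a cycle, each casual attends with probability $2^{-l}$. By (11), the length $t_0$ of this stage is $O(\sqrt{TL})$.

Roles are then frozen, and phases $j=6,7,\dots$ follow. Phase $j$ lasts $ALm_j$ nights. During it, casuals attend with probability $p_j$ and regulars with probability $1-q_j>1/2$, using fresh coins each night.

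Write $p(t)$ for the agent's prescribed probability. With sums over $t_0<\tau\le t$, define

$$H(t)=\sum(1-x(\tau))r(\tau),\qquad G(t)=\sum x(\tau)r(\tau),\qquad\hat H(t)=\sum\frac{1-p(\tau)}{p(\tau)}\,x(\tau)r(\tau).$$

The regret over these nights is $\max\{H,-G\}$. The agent observes $G$ and $\hat H$. It uses the margin

$$e(t)=\begin{cases}11\sqrt A\,L\phi_j&\text{for a casual in phase }j,\\ 10\sqrt{TL}&\text{for a regular.}\end{cases}$$

An *alarm* occurs after the first night on which $\hat H(t)+e(t)>R/4$ or $G(t)<-R/4$. From then on the agent uses Exp3.P with failure probability $\delta/2$.

*Safety.* In any adaptive environment, $\hat H-H$ stopped at the alarm is a martingale with increments $r(t)(x(t)/p(t)-1)$.

For a casual, through the end of phase $j$, the increments are bounded by $2^j\le\phi_j$. The conditional variances sum to at most $\sum_{l\le j}ALm_l2^l\le2AL\phi_j^2$. For a regular, the increments are bounded by 1. Apply (F2) with $z=6L$, and take a union bound over at most $T$ phases. Except with probability $2Te^{-6L}\le\delta/2$,

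$$|\hat H(t)-H(t)|\le e(t)\quad\text{at all times up to the alarm.} \tag{12}$$

On this event, $\max\{H,-G\}$ is at most $R/4$ before the alarm and at most $R/4+1$ when it occurs. Regret is subadditive over consecutive blocks of nights. By (F1), with probability at least $1-\delta$ it never exceeds

$$t_0+R/4+1+O(\sqrt{TL})\le R.$$

*The seats are filled.* Now let all agents use the rule. On the $l$th night of a cycle, the parameter in Lemma 5.3 is

$$\theta=2^{-l}(M-C+D)/D.$$

While $D\ge1$, it is at least $1/2$ on the first night and at most $1/4$ on the last. Since $D$ cannot increase, $\theta$ falls by at most a factor of two per night. So unless $D$ reaches zero, there is a first night with $\theta\le1/2$, and on that night $\theta\ge1/4$.

By Lemma 5.3, each cycle multiplies $ED$ by at most $13/16$. The opening stage therefore ends with exactly $C$ regulars, except with probability $M(13/16)^{10L}\le Me^{-2L}\le1/T$.

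*Alarms are unlikely.* Consider the *ideal run*, in which all agents ignore their alarms. It agrees with the actual run up to the first alarm. Condition on an opening stage that ends with $C$ regulars. The later nights of the ideal run are then independent, and Lemma 5.5 applies to each of them.

Use (F2) with $z=6L$ again. Except with probability $2M(T+2)e^{-6L}\le1/T$, the inequality in (12) holds for all agents at all times, and every $H(t)$ and $G(t)$ is within $16\sqrt{TL}$ of its mean. On this event,

$$\hat H(t)+e(t)\le EH(t)+2e(t)+16\sqrt{TL}. \tag{13}$$

Every night makes a nonpositive contribution to $EH$. For a regular, the right side of (13) is thus $O(\sqrt{TL})$. The same holds for a casual in phase 6, by (11).

For a casual in phase $j>6$, the preceding phase alone gives

$$EH(t)\le-cALm_{j-1}\Delta_{j-1}\le-\tfrac12cAL\phi_j,$$

with $c$ from Lemma 5.5. Choose $A$ so that $cA/2\ge22\sqrt A$. Then $EH(t)+2e(t)\le0$, and the right side of (13) is at most $16\sqrt{TL}$.

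At most $1+\log_2(T/L)$ phases begin by night $T$. Summing statement 2 of Lemma 5.5 over these phases gives

$$-EG(t)\le KAL\sum_j\sqrt{m_j/2^j}\le KAL\big(\sqrt M+1+\log_2(T/L)\big)=O(\sqrt{TL}).$$

Hence, when $R/\sqrt{TL}$ is large enough, no alarm occurs on this event. The actual and ideal runs coincide, with $C$ regulars, except with probability $2/T$.

*Waste.* The exceptional event contributes at most $5T\cdot2/T=10$. The opening stage and the phases with $2^j<2M$ last $O(ML\log M)$ nights in total.

In each later phase of the ideal run, all $C$ regulars attend. There is waste only when a casual attends, which has probability at most $M2^{-j}$ per night. The phase lasts $AL2^j$ nights, so its expected waste is at most $5AML$. There are $O(\log T)$ phases, and $M\le T$. ∎

With $\delta=1/T$, Theorem 5.4 gives $EW=o(T)$ once $T/(M\log^2M)\to\infty$. By Theorem 4.3, $\varepsilon$ is then bounded away from zero. The horizon in Theorem 4.1 is therefore the best possible up to logarithmic factors, already for $|Y|=2$.

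#### 5.3.2 A Rule with Full Information

**Theorem 5.6.** *If $R\ge K(\sqrt{TL}+\log M)$, there is an $(R,\delta)$-safe full information rule which, when used by all agents, gives $EW\le128$.*

*Proof.* Fill the seats as in Section 5.2. Each agent computes $D$ as $C$ minus the most recent uncrowded head count, starting from $D=C$. A casual attends with probability $D/(2(M-C+D))$. An agent whose regret exceeds $R/2$ switches permanently to Exp3.P. By (F1), the rule is safe.

Consider the run in which nobody switches, and let $D(t)$ be the number of free seats after night $t$. Lemma 5.3 with $\theta=1/2$ gives $ED(t)\le C(3/4)^t$. An uncrowded night $t$ wastes $D(t)/C$, so these nights contribute at most 3 in expectation.

The same lemma shows that a value $D\ge1$ is left with probability at least $1/4$ each night. It is therefore occupied for at most 4 nights on average. On such a night, the Chernoff bound gives crowding probability at most $e^{-D/6}$. The expected number of crowded nights is at most $4\sum_{D\ge1}e^{-D/6}\le24$, and they contribute at most 120.

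Once $D=0$, the agents play a pure Nash equilibrium and their regrets cannot increase. So nobody switches unless $D(\lfloor R/2\rfloor)>0$. This has probability at most $M(3/4)^{R/2-1}\le1/T$, and contributes at most 5 to the expected waste. ∎

## 6 Discussion and Conclusions

The information structure has the central role that Bell, Sethares and Bucklew proposed, and the effect does not depend on their particular algorithm. When no-regret learners observe only their own payoffs, a short sequence of common outcomes cannot reveal to most of them that they influence it. They then act as price takers.

Whether this helps depends on the resource. In *El Farol*, efficiency requires the agents at home to recognize that they are pivotal, and with partial information they can safely do so only at the cost of crowded nights. In a uniform-price auction, recognizing one's influence is what supports demand reduction, so price taking restores efficiency.

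The cost in Theorem 5.1 does not come from the need to break symmetry. The opening stage of Section 5.3.1 assigns all seats with high probability in $O(L\log M)$ nights, using one bit of feedback per visit. The cost arises because each excluded agent must keep checking, for itself, that it is right to stay away. Announcing the head count performs this check for all of them at once.

The results have limits. The constants are not optimized, and the bounds describe growth rates rather than the case $M=100$. The lower bounds use the independence of the seeds, so they do not cover agents who share secret randomness. The rules in Section 5.3 are designed for the problem, and nothing is claimed here about convergence of the recursions in [7].

One gap remains. For signed rules with regret of order $\sqrt{T\log T}$ and failure probability $1/T$, the surplus vanishes when $T=o(M\log M)$, and nearly all of it can be obtained when $T\gg M\log^2M$. We have not located the transition within this range.
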